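\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

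\title[The MacKay effect in a nonlinear neural field]{The visual MacKay effect in a nonlinear neural field below the Turing threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the stationary response of an Amari-type neural field to a funnel pattern perturbed at the centre of the visual field. Tamekue, Prandi and Chitour proved that the perturbation induces infinitely many radial oscillations for a linear response function and one choice of parameters. They also treated nearly linear regimes on bounded strips. We prove a nonlinear theorem on the whole half-plane, with no smallness assumption on the input. The kernel is a difference of Gaussians with widths $\sigma_1<\sigma_2$ and inhibitory weight $\kappa\ge\sigma_1^2/\sigma_2^2$. The coupling takes any value below the Turing threshold, and the response function has a locally Lipschitz derivative with values in $(0,1]$. Then every non-zero bounded central perturbation with the angular period of the funnel produces a correction asymptotic to a non-zero damped oscillation. This correction changes sign, with bounded gaps, along all rays but finitely many per period. For a step perturbation of a sufficiently fine funnel, it forms infinitely many closed rings of alternating sign. In the linear case, the condition on $\kappa$ is necessary and sufficient for oscillation at every subcritical coupling. The main tool is a Carleman estimate that excludes super-exponential decay.

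\smallskip
\noindent\textbf{MSC codes.} 92C20, 45G10, 45M05, 45M15, 35B36.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A motionless striped figure can make an observer see contours that are not on the page. Since the stimulus is known exactly, such illusions are a useful test for models of the primary visual cortex (V1). Neural field equations \cite{Amari} account for geometric hallucinations as patterns created by a Turing instability of the unforced cortex \cite{EC,BCGTW}. Near this instability, amplitude equations also describe the response to a spatially periodic forcing \cite{Nicks}. We consider here a stable cortex driven by a non-periodic stimulus, which may be strong enough for the saturation of the neurons to matter.

\subsection{The visual MacKay effect}
MacKay \cite{MacKay} reported that a fan of many black and white rays evokes illusory contours at right angles to the rays, that is, concentric rings. The retino-cortical map $re^{i\theta}\mapsto(x_1,x_2)=(\log r,\theta)$ sends rays to horizontal lines and rings to vertical lines. Tamekue, Prandi and Chitour \cite{TPC} model the experiment by the equation
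\begin{equation}\label{NF}\tag{NF}
\partial_ta=-a+\mu\,\omega*f(a)+I\qquad\text{on }\R^2,
\end{equation}
with the kernel
\begin{equation}\label{DoG}
\omega(x)=\frac{1}{2\pi\sigma_1^2}e^{-\frac{|x|^2}{2\sigma_1^2}}-\frac{\kappa}{2\pi\sigma_2^2}e^{-\frac{|x|^2}{2\sigma_2^2}},\qquad 0<\sigma_1<\sigma_2,\quad\kappa>0,
\end{equation}
and the input
\begin{equation}\label{input}
I_{\gamma,\varepsilon}(x)=\gamma P_F(x_2)+\varepsilon H(-x_1),\qquad P_F(x_2)=\cos(2\pi\lambda x_2),\quad\lambda>0.
\end{equation}
Here $\gamma$ is the contrast of the funnel $P_F$, and the Heaviside function $H$ represents the information concentrated at its centre. Write $\Psi(I)$ for the stationary state with input $I$. The illusion is identified with the oscillations of $\Psi(I_{\gamma,\varepsilon})-\Psi(I_{\gamma,0})$ in the variable $x_1>0$.

\subsection{Strategy of study and presentation of the results}
The main theorem of \cite{TPC}, Theorem 5.11 there, assumes
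\[
f(s)=s,\qquad\kappa=\mu=1,\qquad2\pi^2\sigma_1^2=1,\qquad2\pi^2\sigma_2^2=2 .
\]
It states that the above difference is $\varepsilon g(x_1)$, where $g$ has an infinite discrete set of positive zeroes. Its nonlinear counterpart \cite[Theorem 5.17]{TPC} requires that $f$ be odd and equal to the identity on $[-1,1]$, that $\Psi(I_{\gamma,0})$ barely leave this interval, that $\varepsilon$ be small, and that $\mu<\mu_0:=\|\omega\|_1^{-1}$. It concerns a bounded strip $0\le x_1\le L$. For the usual sigmoids, the evidence in \cite{TPC} is numerical.

Bolelli and Prandi \cite{BP} extended the linear residue computation to time-periodic inputs and to kernels with $\kappa\ge1$ and $\sigma_1^2/\sigma_2^2$ rational, under $\mu<\mu_0$. They also compared the linear and nonlinear equations in norm for small inputs. The related Billock--Tsou illusion is studied in \cite{TPC2}, again for $\mu<\mu_0$, and by numerical analysis in the fully nonlinear regime. The controllability part of \cite{TPC}, which we do not address, is developed in \cite{TC}.

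\subsubsection{Strategy of study}
The oscillations decay exponentially, so an approximation in the uniform norm detects only finitely many of them. We linearise instead at $x_1=+\infty$, around the exact nonlinear response to the funnel. A Laplace transform in $x_1$ then gives an alternative: the correction either is asymptotic to a finite sum of exponential modes, or decays faster than every exponential. This reduction is classical; see Agmon and Nirenberg \cite{AN} and Mallet-Paret \cite{MP}.

The difficulty is to exclude the second case. There is no maximum principle here, and very fast decay does occur for Schr\"odinger equations with bounded potentials on some cylinders \cite{FK}. We show that the inverse of the transformed operator is uniformly bounded outside a family of small cells. This yields a Carleman estimate. It also shows that no exponent is real, so that every mode oscillates.

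\subsubsection{Presentation of results}
Let $f$ be non-decreasing and $1$-Lipschitz, and let $0<\mu<\mu_c:=1/\max\widehat\omega$. Theorem \ref{thm:wp} shows that every bounded input has a unique bounded stationary state, which attracts all bounded solutions exponentially. In \cite{TPC,TPC2,BP}, bounded inputs require $\mu<\mu_0$. For the particular kernel above, $\mu_0=2$ and $\mu_c=4$.

Assume now that $\kappa\sigma_2^2\ge\sigma_1^2$, and that $f'$ is positive and locally Lipschitz.
\begin{enumerate}
\item For all $\gamma$, $\lambda$ and $\varepsilon\ne0$, the correction $\Psi(I_{\gamma,\varepsilon})-\Psi(I_{\gamma,0})$ is asymptotic to a non-zero damped oscillation. It changes sign with bounded gaps on all rays but finitely many per period. This follows from our main result, Theorem \ref{thm:main}, which allows general periodic backgrounds and central perturbations.
\item If $\gamma$ and $\varepsilon\ne0$ range over a bounded set and $\lambda$ is large enough, no ray is exceptional. The correction then forms closed rings of alternating sign (Theorem \ref{thm:rings}).
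\item Let $f$ also be odd and real-analytic. For every $\lambda$, all but countably many $\gamma$, and every $\varepsilon\ne0$, the perceived colour alternates along each edge of the funnel (Theorem \ref{thm:edges}).
\item The derivative of the correction at $\varepsilon=0$ oscillates on every ray (Theorem \ref{thm:lin}). For linear $f$, the conclusion of \cite[Theorem 5.11]{TPC} holds for all $\mu<\mu_c$, and this fails for every kernel with $\kappa\sigma_2^2<\sigma_1^2$ (Corollary \ref{cor:lin}).
\end{enumerate}

\subsection{Structure of the paper}
Section \ref{s:ass} fixes the assumptions, and Section \ref{s:wp} constructs the stationary state. Section \ref{s:mackay} contains the a priori estimates, followed by the linear and the nonlinear results. Section \ref{s:disc} discusses their limits. Three technical lemmas are proved in the Appendix.

\subsection{General notations}
We write $\|\cdot\|_p$ for the norm of $L^p(\R^2)$, and $\widehat\omega(\xi)=\int\omega(x)e^{-2\pi i\langle x,\xi\rangle}dx$. Given $T>0$, the circle $\T=\R/T\Z$ carries its probability measure, and $[\phi]$ is the mean of $\phi$ over $\T$. The space $\cH=L^2(\T;\C)$ has norm $\|\cdot\|$ and orthonormal basis $e_k=e^{ikx_2}$, $k\in\Lambda:=(2\pi/T)\Z$. We put $\one=e_0$.

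Functions on $\cC=\R\times\T$ are identified with functions on $\R^2$ that are $T$-periodic in $x_2$, and $\|\cdot\|_\cC$ is the norm of $L^2(\cC)$. If $e^{sx_1}v\in L^2(\cC)$ for all $s$ in an open interval, then
\[
\widetilde v(z)=\int_\R e^{zx_1}v(x_1,\cdot)\,dx_1\in\cH
\]
is holomorphic in the corresponding vertical strip and bounded on its closed substrips. Plancherel's identity reads $\int_\R\|\widetilde v(s+i\tau)\|^2d\tau=2\pi\|e^{sx_1}v\|_\cC^2$. The constant $C$ may change from line to line.

We use two standard facts. If $K(\zeta)$ is an entire family of compact operators and $\Id-K(\zeta)$ is invertible at one point, then its inverse is meromorphic \cite[Theorem VI.14]{RS}. For a trace class operator $K$, the determinant $\det(\Id-K)$ is holomorphic in $K$, vanishes exactly when $1$ is an eigenvalue of $K$, and satisfies
\begin{equation}\label{det}
|\det(\Id-K)-1|\le e^{\|K\|_{\rm tr}}-1;
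\end{equation}
see \cite[Chapter 3]{Simon}.

\section{Assumptions on parameters and representation of patterns}\label{s:ass}

\subsection{Assumptions on parameters}
Throughout the paper, $\omega$ is given by \eqref{DoG}, $f:\R\to\R$ is non-decreasing and $1$-Lipschitz, and
\[
q:=\mu/\mu_c=\mu\max\widehat\omega\in(0,1).
\]
We call $f$ \emph{regular} if it is $C^1$ and $f'$ is positive and locally Lipschitz. Examples are $s$, $\tanh s$, $\operatorname{erf}(\sqrt\pi s/2)$, and the function $s/(1+|s|)$ used in the simulations of \cite{TPC}.

Set $\alpha=\sigma_1^2/2$, $\beta=\sigma_2^2/2$ and
\[
W(\zeta)=\mu\big(e^{\alpha\zeta}-\kappa e^{\beta\zeta}\big),\qquad\zeta\in\C,
\]
so that $\mu\widehat\omega(\xi)=W(-4\pi^2|\xi|^2)$. On $\R$, the function $W$ is maximal where $e^{(\beta-\alpha)\zeta}=\alpha/(\kappa\beta)$. This point is non-positive exactly when the Mexican-hat condition
\begin{equation}\label{MH}\tag{MH}
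\kappa\sigma_2^2\ge\sigma_1^2
\end{equation}
holds. Hence \eqref{MH} implies
\begin{equation}\label{Wq}
W(t)\le q\qquad\text{for all }t\in\R.
\end{equation}
The formula for the critical wavenumber in \cite{TPC} presupposes \eqref{MH}.

\subsection{Representation of patterns}
As in \cite{TPC}, a state is displayed in black where it is positive and in white elsewhere. A \emph{ray} is a half-line $(0,\infty)\times\{x_2\}$. The \emph{edges} of the funnel are the rays with $x_2=y_l:=(2l+1)/(4\lambda)$, $l\in\Z$.

\begin{definition}
A \emph{central perturbation} is a real function $J\in L^\infty(\cC)$ that vanishes for $x_1>0$. A continuous function $w:(0,\infty)\to\R$ \emph{oscillates regularly} if there are $L,Z>0$ such that, on every interval $(t,t+L)$ with $t\ge0$, it takes both signs and has at most $Z$ zeroes.
\end{definition}

The zeroes of such a function form an infinite discrete set. Their number in $(0,X)$ lies between two positive multiples of $X$ for large $X$.

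\section{Well-posedness and stationary state up to the Turing threshold}\label{s:wp}

Condition \eqref{MH} is not needed in this section. The operator $S=\mu\,\omega*{}$ is bounded and self-adjoint on $L^2(\R^2)$, and $S\le q$. For $x\in\R^2$ and $\delta>0$, put $\chi(y)=e^{-\delta|y-x|}$. Since $|\chi(y)/\chi(y')-1|\le e^{\delta|y-y'|}-1$, every $v\in L^\infty(\R^2)$ satisfies
\begin{equation}\label{comm}
\chi Sv=(S+\cE)(\chi v),\qquad\|\cE\|_{L^2\to L^2}\le\eta_\delta:=\mu\big\|(e^{\delta|\cdot|}-1)\omega\big\|_1 .
\end{equation}
Here $\eta_\delta\to0$ as $\delta\to0$. The Cauchy--Schwarz inequality also gives
\begin{equation}\label{point}
|Sv(x)|\le\mu\|e^{\delta|\cdot|}\omega\|_2\,\|\chi v\|_2 .
\end{equation}
If $u=a-a'$ and $v=f(a)-f(a')$, the assumptions on $f$ give $uv\ge v^2$, and in particular $|v|\le|u|$.

\begin{lemma}\label{lem:loc}
There are $c,C>0$, depending only on $\mu$ and $\omega$, with the following property. If real functions $u,v,J\in L^\infty(\R^2)$ satisfy $u=J+Sv$ and $uv\ge v^2$, then $\|u\|_\infty\le C\|J\|_\infty$. If moreover $J=0$ for $x_1>0$, then $|u(x)|\le C\|J\|_\infty e^{-cx_1}$.
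\end{lemma}

\begin{proof}
Fix $\delta$ with $q+\eta_\delta<1$. By \eqref{comm},
\[
\|\chi v\|_2^2\le\langle\chi u,\chi v\rangle\le\|\chi J\|_2\|\chi v\|_2+(q+\eta_\delta)\|\chi v\|_2^2 .
\]
Hence $|Sv(x)|\le C\|\chi J\|_2$ by \eqref{point}, which proves the first claim. In the second, we may assume $x_1>0$. Then $\chi\le e^{-\delta x_1/2}\chi^{1/2}$ on the support of $J$, so $c=\delta/2$ works.
\end{proof}

\begin{theorem}\label{thm:wp}
For every $I\in L^\infty(\R^2)$, Equation \eqref{NF} has a unique stationary state $\Psi(I)\in L^\infty(\R^2)$. For every $r\in(0,1-q)$ there is $C_r$ such that the solution with initial datum $a_0\in L^\infty(\R^2)$ satisfies
\[
\|a(t)-\Psi(I)\|_\infty\le C_re^{-rt}\|a_0-\Psi(I)\|_\infty,\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
We localise a quadratic form of the kind used by Centorrino et al.\ \cite{CGDRB} for finite symmetric networks. The operator $B=(\sqrt q+\sqrt{q-S})^{-1}$ is bounded, self-adjoint and invertible on $L^2(\R^2)$. Squaring $B^{-1}$ gives $B^2S=2\sqrt q\,B-\Id$.

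The right-hand side of \eqref{NF} is globally Lipschitz on $L^\infty(\R^2)$, so it generates a flow. For two solutions $a,a'$, put $u=a-a'$, $v=f(a)-f(a')$, $U=\chi u$ and $V=\chi v$. Then $\partial_tU=-U+(S+\cE)V$, and
\[
\langle B^2U,SV\rangle=2\sqrt q\,\langle BU,V\rangle-\langle U,V\rangle\le2\sqrt q\,\langle BU,V\rangle-\|V\|_2^2\le q\|BU\|_2^2 .
\]
Since $\|V\|_2\le\|U\|_2$, we obtain
\[
\frac12\frac d{dt}\|BU\|_2^2\le-\big(1-q-\eta_\delta\|B\|\|B^{-1}\|\big)\|BU\|_2^2\le-r\|BU\|_2^2
\]
for $\delta$ small. All constants are independent of the centre $x$ of $\chi$, so \eqref{point} gives $\|Sv(t)\|_\infty\le Ce^{-rt}\|u(0)\|_\infty$. Integrating $\partial_tu=-u+Sv$, we get $\|u(t)\|_\infty\le C_re^{-rt}\|u(0)\|_\infty$.

The time-$t$ map is therefore a contraction for large $t$. Its unique fixed point is fixed by the whole flow, because the flow maps commute. This fixed point is $\Psi(I)$.
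\end{proof}

The threshold is sharp. If $f(s)=s$, $\mu=\mu_c$ and $\xi_c$ maximises $\widehat\omega$, then every multiple of $\cos(2\pi\langle\xi_c,x\rangle)$ is stationary for $I=0$.

By uniqueness, $\Psi$ commutes with the isometries of the plane, as in \cite[Appendix A]{TPC}. For the same reason, $\Psi$ is odd when $f$ is odd.

\section{On the modelling of the visual MacKay effect}\label{s:mackay}

In this section we assume \eqref{MH}, except in Corollary \ref{cor:lin}. We consider inputs $P+J$, where $P=P(x_2)$ is $T$-periodic and $J$ is a central perturbation. By symmetry, $a_P:=\Psi(P)$ is a function on $\T$, and $\Psi(P+J)$ is a function on $\cC$. For $x_1>0$, their difference is the convolution of $\omega$ with a bounded function, and we always use this real-analytic representative. For the input \eqref{input} we take $T=1/\lambda$.

\begin{hypothesis}\label{hyp}
The function $P\in L^\infty(\T)$ is real, and $f$ has a positive Lipschitz derivative on a neighbourhood of the essential range of $a_P$.
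\end{hypothesis}

A regular $f$ satisfies this hypothesis for every real $P\in L^\infty(\T)$. Under Hypothesis \ref{hyp}, the gain $m=f'(a_P)$ satisfies
\begin{equation}\label{m}
0<m_0\le m\le1
\end{equation}
for some constant $m_0$.

\subsection{A priori analysis}
In this subsection, $m$ is any measurable function on $\T$ satisfying \eqref{m}. Define operators on $\cH$ by
\[
\cW(\zeta)e_k=W(\zeta-k^2)e_k,\qquad A(\zeta)=m^{-1}-\cW(\zeta).
\]
Thus $\cW(\zeta)=\mu(e^{\alpha\zeta}e^{\alpha\partial^2}-\kappa e^{\beta\zeta}e^{\beta\partial^2})$ is a combination of two fixed heat operators. It is an entire family of trace class operators, its range consists of real-analytic functions, and
\begin{equation}\label{Wbound}
\|\cW(\zeta)\|_{\cH\to C(\T)}\le C\big(e^{\alpha\Re\zeta}+e^{\beta\Re\zeta}\big).
\end{equation}
Since $\mu\int\omega(x)e^{zx_1-ikx_2}dx=W(z^2-k^2)$, we have
\begin{equation}\label{symbol}
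\widetilde{Sv}(z)=\cW(z^2)\widetilde v(z),\qquad\text{and}\qquad\widetilde F(z)=A(z^2)\widetilde v(z)\quad\text{for }F=\frac vm-Sv .
\end{equation}

\begin{lemma}\label{lem:grid}
There is $R>0$, depending only on $W$ and $m_0$, such that $A(\zeta)$ is invertible, with $\|A(\zeta)^{-1}\|\le C_0:=\max\{5,(1-q)^{-1}\}$, on the set
\[
\cG=\{\zeta:\beta\Im\zeta\in2\pi\Z\}\cup\{\zeta:|\Re\zeta-k^2|\ge R\text{ for all }k\in\Lambda\}.
\]
The components of $\C\setminus\cG$, called \emph{cells}, are open rectangles contained in $\{\Re\zeta>-R\}\setminus\R$. Their diameter is at most $d:=2R+(RT/\pi)^2+2\pi/\beta$.
\end{lemma}

\begin{proof}
The operator $A(\zeta)$ is a compact perturbation of an invertible one. It is therefore enough to prove $\|\phi\|\le C_0\|\psi\|$ for $\psi=A(\zeta)\phi$.

If $\beta\Im\zeta\in2\pi\Z$, then $e^{\beta\zeta}>0$. By \eqref{Wq}, $\Re W(\zeta-k^2)\le W(\Re\zeta-k^2)\le q$ for all $k$. Hence $\Re\langle\psi,\phi\rangle\ge(1-q)\|\phi\|^2$, as required.

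Put $M=1/m_0\ge1$. Choose $R$ so that $|W(t)|\le1/2$ for $\Re t\le-R$ and $|W(t)|\ge6M^2$ for $\Re t\ge R$. Let $\zeta$ lie in the second set, and write $\phi=\phi_-+\phi_+$, where $\phi_-$ collects the modes with $k^2<\Re\zeta$. Projecting $\cW(\zeta)\phi=m^{-1}\phi-\psi$ on these modes gives
\[
6M^2\|\phi_-\|\le M\|\phi\|+\|\psi\| .
\]
On the other hand, $\Re\langle\psi,\phi_+\rangle\ge\frac12\|\phi_+\|^2-M\|\phi_-\|\|\phi_+\|$, so $\|\phi_+\|\le2\|\psi\|+2M\|\phi_-\|$. Therefore
\[
\|\phi\|\le2\|\psi\|+3M\|\phi_-\|\le\tfrac52\|\psi\|+\tfrac12\|\phi\|,
\]
that is, $\|\phi\|\le5\|\psi\|$.

Finally, let $0\le k<k'$ be consecutive points of $\Lambda$. Then $k'^2-k^2\ge2\pi k'/T$, so the intervals of radius $R$ around $k^2$ and $k'^2$ can meet only if $k'<RT/\pi$. This gives the description of the cells.
\end{proof}

It follows that $A(z^2)^{-1}$ is meromorphic in $z$ and has \emph{no pole on the real or the imaginary axis}. It is bounded by $C_0$ where $(\Im z)^2\ge(\Re z)^2+R$, so it has finitely many poles in each vertical strip. By \eqref{Wbound}, in each such strip,
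\begin{equation}\label{gauss}
\|\cW(z^2)A(z^2)^{-1}\|_{\cH\to C(\T)}\le Ce^{-\alpha(\Im z)^2}\qquad\text{for large }|\Im z|.
\end{equation}

In the variable $z=\sqrt\zeta$, the cells shrink as they move away from the origin. This gives the following Carleman estimate.

\begin{lemma}\label{lem:carleman}
Let $\eta>0$ and $0<\rho\le\infty$. Suppose that $e^{sx_1}v\in L^2(\cC)$ for $0<s<\rho$, and put $F=v/m-Sv$. Then
\[
\|e^{sx_1}v\|_\cC\le2C_0\,\|e^{sx_1+\eta|x_1|}F\|_\cC\qquad\text{for}\quad\max\Big\{\eta,\sqrt{R+d},\frac{2d}\eta\Big\}<s<\rho-\eta .
\]
\end{lemma}

\begin{proof}
Let $\Re z=s$. We claim that
\begin{equation}\label{local}
\|\widetilde v(z)\|\le C_0\sup_{|z'-z|\le\eta/2}\|\widetilde F(z')\| .
\end{equation}
If $z^2\in\cG$, this follows from \eqref{symbol}. Otherwise $z^2$ lies in a cell $Q$. Since $|z^2|>R+d$, the closure of $Q$ does not meet $(-\infty,0]$. For $\zeta\in\overline Q$, the principal square root satisfies
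\[
|\sqrt\zeta-z|=\frac{|\zeta-z^2|}{|\sqrt\zeta+z|}\le\frac ds\le\frac\eta2 .
\]
Hence $\zeta\mapsto\widetilde v(\sqrt\zeta)$ is holomorphic near $\overline Q$. As $\partial Q\subset\cG$, the maximum principle proves \eqref{local}.

The function $\|\widetilde F\|^2$ is subharmonic, so \eqref{local} implies
\[
\|\widetilde v(z)\|^2\le\frac{4C_0^2}{\pi\eta^2}\iint_{t^2+t'^2\le\eta^2}\|\widetilde F(z+t+it')\|^2\,dt\,dt' .
\]
Integrating in $\Im z$ and using Plancherel's identity, we get $\|e^{sx_1}v\|_\cC\le2C_0\sup_{|t|\le\eta}\|e^{(s+t)x_1}F\|_\cC$. The lemma follows.
\end{proof}

\begin{proposition}\label{prop:uc}
Let $J$ be a central perturbation, and let $u,b\in L^\infty(\cC)$ satisfy
\begin{equation}\label{lineq}
u=J+Sv,\qquad v=bu,\qquad0\le b\le1,\qquad|b-m|\le C_1e^{-cx_1},
\end{equation}
with $c,C_1>0$. Put $\rho=\sup\{s>0:e^{sx_1}v\in L^2(\cC)\}$, with $\sup\emptyset=0$.
\begin{enumerate}
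\item There are $X,s_1,C>0$, depending only on $W,m_0,c,C_1$ and an upper bound for $T$, such that
\begin{equation}\label{uniform}
\|e^{s(x_1-X)}v\|_\cC\le C(\|J\|_\infty+\|u\|_\infty)\qquad\text{for }s_1\le s<\rho-c .
\end{equation}
\item If $\rho=\infty$, then $v=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $v$ is bounded, $e^{sx_1}v\in L^2(\cC)$ for all $s\in(0,\rho)$. The function $F=v/m-Sv=J+(b/m-1)u$ satisfies $\|F\|_\infty\le\|J\|_\infty+\|u\|_\infty/m_0$. Choose $X>0$ with $C_1e^{-cX}\le m_0/2$. For $x_1>X$ we then have $b\ge m_0/2$, and
\begin{equation}\label{Fsmall}
|F|\le C_2e^{-cx_1}|v|,\qquad C_2=2C_1/m_0^2 .
\end{equation}
Increase $X$ so that $2C_0C_2e^{-cX/2}\le1/2$, and apply Lemma \ref{lem:carleman} with $\eta=c/2$. Take $s_1\ge\eta+1$ above the threshold of that lemma. Splitting the right-hand side at $x_1=X$, we find
\[
\|e^{s(x_1-X)}v\|_\cC\le2C_0\|F\|_\infty\big\|e^{(\eta+1)(x_1-X)+\eta|x_1|}\big\|_{L^2(-\infty,X)}+\tfrac12\|e^{s(x_1-X)}v\|_\cC .
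\]
The last term is finite and can be absorbed. This proves \eqref{uniform}.

If $\rho=\infty$, we let $s\to\infty$ and find $v=0$ for $x_1>X$. There $u=0$ too, and so $Sv=0$. As $Sv$ is real-analytic, it vanishes on $\R^2$. By \eqref{symbol}, $W(z^2-k^2)\langle\widetilde v(z),e_k\rangle=0$ for $\Re z>0$ and all $k$. The zeroes of $W$ are isolated, so $\widetilde v=0$ and $v=0$.
\end{proof}

\subsection{The MacKay effect in the linear and linearised regimes}
We begin with the first-order response to the step. The background is treated without approximation.

\begin{theorem}\label{thm:lin}
Assume \eqref{MH} and Hypothesis \ref{hyp}. The limit
\[
g=\lim_{\varepsilon\to0}\varepsilon^{-1}\big(\Psi(P+\varepsilon H(-x_1))-a_P\big)
\]
exists in $L^\infty(\R^2)$, and $g(\cdot,x_2)$ oscillates regularly for every $x_2$.
\end{theorem}

\begin{proof}
Let $g_\varepsilon$ be the difference quotient. It is uniformly bounded by Lemma \ref{lem:loc}, so Taylor's formula gives $g_\varepsilon=H(-x_1)+S(mg_\varepsilon)+O(\varepsilon)$ in $L^\infty$. Applying Lemma \ref{lem:loc} to $g_\varepsilon-g_{\varepsilon'}$, we see that $g$ exists and that $g=H(-x_1)+S(mg)$. The same lemma gives $|g|\le Ce^{-cx_1}$.

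By \eqref{symbol}, $A(z^2)\widetilde{mg}(z)=z^{-1}\one$ for $0<\Re z<c$. Fix $x_2$. For $x_1>0$ and small $s>0$, Fourier inversion gives
\begin{equation}\label{ginv}
g(x_1,x_2)=\frac1{2\pi i}\int_{\Re z=s}e^{-zx_1}\frac{E(z^2)}z\,dz,\qquad E(\zeta):=\big(\cW(\zeta)A(\zeta)^{-1}\one\big)(x_2).
\end{equation}

We show that $E$ has a pole. Put $\psi=A(\zeta)^{-1}\one$ and $\phi=\one+\cW(\zeta)\psi=\psi/m$. There are $O(1+|\zeta|^{1/2})$ modes with $k^2\le|\zeta|$, and we bound their contribution to $\phi(x_2)$ by the Cauchy--Schwarz inequality. For $k^2>|\zeta|$ we have $|\langle\phi,e_k\rangle|\le Ce^{-\alpha(k^2-|\zeta|)}\|\psi\|$, and the sum of these exponentials is bounded independently of $\zeta$. Hence
\begin{equation}\label{Ebound}
|1+E(\zeta)|\le C(1+|\zeta|)^{1/4}\|A(\zeta)^{-1}\one\| .
\end{equation}
Suppose that $E$ is entire. Then $|E|\le C(1+|\zeta|)^{1/4}$ on $\cG$, and on all of $\C$ by the maximum principle in the cells. So $E$ is constant. As $\zeta\to-\infty$ in $\R$, \eqref{Wbound} gives $E(\zeta)\to0$. As $\zeta\to+\infty$ in $\R$, the identity $A(\zeta)\one=m^{-1}-W(\zeta)\one$ gives
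\[
\|A(\zeta)^{-1}\one\|=\frac{\|A(\zeta)^{-1}m^{-1}-\one\|}{|W(\zeta)|}=O(e^{-\beta\zeta}),
\]
so $E(\zeta)\to-1$ by \eqref{Ebound}. This is a contradiction.

Thus $E(z^2)/z$ has poles with $\Re z>0$. None is real, and each vertical strip contains finitely many. In view of \eqref{gauss}, we may apply Lemma \ref{lem:inv} to those of least real part. Lemma \ref{lem:osc} then completes the proof.
\end{proof}

\begin{corollary}\label{cor:lin}
Let $f(s)=s$, let $\omega$ be any kernel \eqref{DoG}, and let $0<\mu<\mu_c$. Then
\[
\Psi(I_{\gamma,\varepsilon})(x)=\frac{\gamma\cos(2\pi\lambda x_2)}{1-\mu\widehat\omega(0,\lambda)}+\varepsilon g(x_1),
\]
where $g$ depends only on $\mu$ and $\omega$. Moreover:
\begin{enumerate}
\item if \eqref{MH} holds, then $g$ oscillates regularly;
\item if \eqref{MH} fails and $\mu$ is close enough to $\mu_c$, then $g$ has finitely many positive zeroes.
\end{enumerate}
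\end{corollary}

\begin{proof}
The formula follows from linearity, symmetry and uniqueness. Item (1) is a case of Theorem \ref{thm:lin}.

For item (2), a scalar Laplace transform gives \eqref{ginv} with $E=W/(1-W)$. The function $W_c=W/q$ does not depend on $\mu$. Since $\kappa\beta<\alpha$, we have $W_c'>0$ on $(-\infty,0]$, and thus $W_c(0)=1$. So the only zero of $1-W_c(z^2)$ on the imaginary axis is a double zero at the origin. This function tends to $1$ as $|\Im z|\to\infty$ in vertical strips. Hence it has no other zero in some strip $|\Re z|\le s'$.

By Rouch\'e's theorem, $1-qW_c(z^2)$ has exactly two zeroes in this strip when $q$ is close to $1$. Since $W_c'(0)>0$, they are real, say $\pm\rho$ with $0<\rho<s'$. By Lemma \ref{lem:inv}, $g|_{(0,\infty)}$ extends to an entire function, and $e^{\rho x_1}g(x_1)$ has a non-zero limit at $+\infty$. Item (2) follows.
\end{proof}

\subsection{The MacKay effect with a nonlinear response function}
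We now state the main result. Neither $P$ nor $J$ is assumed to be small.

\begin{theorem}\label{thm:main}
Assume \eqref{MH}, $0<\mu<\mu_c$ and Hypothesis \ref{hyp}. Let $J\ne0$ be a central perturbation, and put $u=\Psi(P+J)-\Psi(P)$. There exist $\rho>0$, integers $n\ge0$ and $N\ge1$, frequencies $0<\tau_1<\dots<\tau_N$, and non-zero real-analytic functions $\phi_j:\T\to\C$ such that
\begin{equation}\label{expansion}
u(x_1,x_2)=x_1^ne^{-\rho x_1}\Big(\Re\sum_{j=1}^N\phi_j(x_2)e^{-i\tau_jx_1}+O\big(x_1^{-1}\big)\Big)
\end{equation}
as $x_1\to+\infty$, uniformly in $x_2$. With $m=f'(a_P)$ and $z_j=\rho+i\tau_j$, one has
\begin{equation}\label{char}
\phi_j=\cW(z_j^2)(m\phi_j).
\end{equation}
The function $u(\cdot,x_2)$ oscillates regularly for every $x_2\in\T$ outside the finite set of common zeroes of $\phi_1,\dots,\phi_N$.
\end{theorem}

The theorem is a consequence of the following proposition, which we shall use again for the edges.

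\begin{proposition}\label{prop:two}
Assume \eqref{MH} and Hypothesis \ref{hyp}. Let $J_1,J_2$ be central perturbations, and put $a_i=\Psi(P+J_i)$. If $v=f(a_1)-f(a_2)$ is not zero, then $u=a_1-a_2$ satisfies all the conclusions of Theorem \ref{thm:main}. If $v(x_1,\cdot)$ lies in a closed subspace of $\cH$ for almost every $x_1$, then so does each $m\phi_j$.
\end{proposition}

\begin{proof}
Put $J=J_1-J_2$. Define $b=v/u$ where $u\ne0$, and $b=m$ elsewhere, so that $0\le b\le1$. Lemma \ref{lem:loc} gives $|a_i-a_P|\le Ce^{-cx_1}$. For large $x_1$, the mean value theorem and Hypothesis \ref{hyp} then give $|b-m|\le C_1e^{-cx_1}$. After increasing $C_1$, this holds everywhere, so \eqref{lineq} is satisfied. By Proposition \ref{prop:uc},
\[
c\le\rho:=\sup\{s>0:e^{sx_1}v\in L^2(\cC)\}<\infty .
\]

The function $F=v/m-Sv$ is bounded and satisfies \eqref{Fsmall} for large $x_1$. Hence $\widetilde F$ is holomorphic in the wider strip $0<\Re z<\rho+c$, and bounded on its closed substrips. In this strip, define the meromorphic functions
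\[
V(z)=A(z^2)^{-1}\widetilde F(z),\qquad h(z)=\cW(z^2)V(z)=m^{-1}V(z)-\widetilde F(z).
\]
For $\Re z<\rho$ they equal $\widetilde v$ and $\widetilde{Sv}$, so they have no pole there. They have no real pole either. By \eqref{gauss}, $h$ takes values in $C(\T)$ and has Gaussian decay in closed substrips. For $0<s<\rho$ and $x_1>0$, Fourier inversion gives
\[
u(x_1,\cdot)=Sv(x_1,\cdot)=\frac1{2\pi i}\int_{\Re z=s}e^{-zx_1}h(z)\,dz .
\]

Choose $s'\in(\rho,\rho+c)$ such that $h$ has no pole with $\rho<\Re z\le s'$. If $h$ had no pole on $\Re z=\rho$, Lemma \ref{lem:inv} would give $|v|\le|u|\le Ce^{-s'x_1}$ for $x_1>0$. This contradicts the definition of $\rho$. So $h$ has poles on this line. They are not real, and they come in conjugate pairs, because $h(\bar z)=\overline{h(z)}$.

Let $n+1$ be their highest order, and let $z_1,\dots,z_N$ be the poles of that order in the upper half-plane. Lemma \ref{lem:inv} gives \eqref{expansion} with
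\[
\phi_j=\frac{2(-1)^{n+1}}{n!}\lim_{z\to z_j}(z-z_j)^{n+1}h(z)\ne0 .
\]
Since $V=m(h+\widetilde F)$, the same expression with $V$ in place of $h$ equals $m\phi_j$. The identity $h=\cW(z^2)V$ now yields \eqref{char}. In particular $\phi_j$ is real-analytic, and it has finitely many zeroes in $\T$. Off the common zeroes of the $\phi_j$, Lemma \ref{lem:osc} shows that $u(\cdot,x_2)$ oscillates regularly.

Finally, a closed subspace containing almost every $v(x_1,\cdot)$ contains $\widetilde v(z)$. By analytic continuation it contains $V(z)$, and therefore $m\phi_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $J_1=J$ and $J_2=0$. We must check that $v\ne0$. The function $f$ is non-decreasing, and $f'(a_P)>0$ almost everywhere. So $v=0$ would force $u=0$, and then $J=u-Sv=0$.
\end{proof}

\begin{remark}\label{rem:exc}
In this generality, exceptional rays do occur. Take $f$ odd and regular, $P=0$ and $J=P_F(x_2)H(-x_1)$, the input studied in \cite{TPC2}. Then $u$ is odd with respect to each edge, and so it vanishes there.
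\end{remark}

\begin{remark}
After a translation and an exchange of coordinates, Theorem \ref{thm:main} applies to the ``MacKay target''. This is the tunnel $\gamma\cos(2\pi\lambda x_1)$ perturbed by a non-zero bounded function of $x_2$ with compact support.
\end{remark}

\subsection{Closed rings and edges of the funnel}
Theorem \ref{thm:main} does not say that the oscillations on different rays are in phase. For the input \eqref{input} and a fine funnel, they do line up into closed rings.

\begin{theorem}\label{thm:rings}
Assume \eqref{MH}, let $f$ be regular, and let $\Gamma>0$. There is $\lambda_0$ such that, for $\lambda\ge\lambda_0$, $|\gamma|\le\Gamma$ and $0<|\varepsilon|\le\Gamma$, the function $u=\Psi(I_{\gamma,\varepsilon})-\Psi(I_{\gamma,0})$ has the following properties.
\begin{enumerate}
\item It oscillates regularly on every ray.
\item There is $L>0$ such that every interval of length $L$ in $(0,\infty)$ contains points $t_\pm$ with
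\[
u(t_+,x_2)>0>u(t_-,x_2)\qquad\text{for all }x_2\in\R .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda\ge1$. The constants below do not depend on $\lambda,\gamma,\varepsilon$. Put $\eta_\lambda=\sum_{k\in\Lambda\setminus\{0\}}e^{-\alpha k^2}$, which tends to $0$ as $\lambda\to\infty$. By Lemma \ref{lem:loc}, all the states involved take values in a fixed compact interval. On this interval $f'$ is Lipschitz and at least some $m_0>0$. We divide $u$ and $v=f(\Psi(I_{\gamma,\varepsilon}))-f(\Psi(I_{\gamma,0}))$ by $\varepsilon$. Then \eqref{lineq} holds with $J=H(-x_1)$, with $b\ge m_0$ and $\|u\|_\infty\le C$, and with uniform constants $c,C_1$.

\emph{Step 1: the exponent $\rho$ is bounded for large $\lambda$.} Otherwise there is a sequence of parameters with $\lambda_l\to\infty$ and $\rho_l\to\infty$. By \eqref{uniform}, $v_l\to0$ in $L^2((X+1,\infty)\times\T)$, and the same holds for $u_l$. Along a subsequence, the means $[v_l]$ converge weakly-$*$ in $L^\infty(\R)$ to some $v_\infty=v_\infty(x_1)$. Expanding in Fourier series in $x_2$, we have
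\[
[u_l]=H(-x_1)+S[v_l],\qquad\|u_l-[u_l]\|_\infty\le C\eta_{\lambda_l}.
\]
Hence $u_l\to u_\infty:=H(-x_1)+Sv_\infty$ for each $x_1$, uniformly in $x_2$. Both $v_\infty$ and $Sv_\infty$ vanish for $x_1>X+1$. As at the end of the proof of Proposition \ref{prop:uc}, this implies $v_\infty=0$. Thus $u_\infty=1$ for $x_1<0$, and $\liminf[v_l](x_1)\ge m_0$ there, because $b\ge m_0$. By Fatou's lemma, this contradicts $v_\infty=0$.

\emph{Step 2: the number $N$ is bounded for large $\lambda$.} By Lemma \ref{lem:grid} and Step 1, $|z_j|^2\le2\rho^2+R\le C$. By \eqref{char}, the $z_j^2$ are distinct zeroes of the entire function $\det(\Id-\cW(\zeta)m)$. We have $\|\cW(\zeta)m\|_{\rm tr}\le C(e^{\alpha\Re\zeta}+e^{\beta\Re\zeta})$. By \eqref{det}, the determinant is uniformly bounded on compact sets, and its modulus is at least $1/2$ at a fixed negative point. Jensen's formula gives $N\le C$.

\emph{Step 3: conclusion.} By \eqref{char} and Step 1, $\|\phi_j-[\phi_j]\|_\infty\le C\eta_\lambda\|\phi_j\|$. For large $\lambda$, it follows that
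\[
[\phi_j]\ne0,\qquad\|\phi_j-[\phi_j]\|_\infty\le C\eta_\lambda|[\phi_j]| .
\]
In particular $\phi_j$ has no zero for large $\lambda$, which proves item (1). Put $M=\max_j|[\phi_j]|$ and $p(t)=\Re\sum_j[\phi_j]e^{-i\tau_jt}$. By Step 2 and \eqref{expansion}, if $\lambda$ is large enough, then
\[
\sup_{x_2}|t^{-n}e^{\rho t}u(t,x_2)-p(t)|\le M/8\qquad\text{for all large }t .
\]
Item (2) follows from Lemma \ref{lem:osc}(1), after enlarging $L$ to cover an initial interval.
\end{proof}

For odd $f$, the unperturbed state vanishes on the edges. There the correction alone decides the perceived colour. The next theorem treats the edges for every $\lambda$.

\begin{theorem}\label{thm:edges}
Assume \eqref{MH}, let $f$ be regular, odd and real-analytic, and let $\lambda>0$. There is an at most countable set $\Sigma\subset\R$ with the following property. For every $\gamma\notin\Sigma$, $\varepsilon\ne0$ and $l\in\Z$, the function $\Psi(I_{\gamma,\varepsilon})(\cdot,y_l)$ oscillates regularly, whereas $\Psi(I_{\gamma,0})(\cdot,y_l)=0$.
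\end{theorem}

\begin{proof}
Put $a^\pm=\Psi(I_{\gamma,\pm\varepsilon})$. By symmetry, $a^\pm$ are even and $T$-periodic in $x_2$, and
\[
a^-(x_1,x_2)=-a^+(x_1,x_2+T/2).
\]
Since $y_l+T/2\equiv-y_l$ modulo $T$, the function $u=a^+-a^-$ equals $2a^+$ on the edges. For $\varepsilon=0$, this proves the last assertion.

Let $\varepsilon\ne0$, and let $\cH_e\subset\cH$ be the subspace of even $T/2$-periodic functions. Since $f$ is odd, $\cH_e$ contains $m$ and each $v(x_1,\cdot)$, where $v=f(a^+)-f(a^-)$. Moreover $v\ne0$, because $f$ is injective and the two inputs differ. Proposition \ref{prop:two} therefore applies to $u$, with $\phi_j\in\cH_e$. Let $\Sigma$ be the set given by Lemma \ref{lem:generic}. For $\gamma\notin\Sigma$, \eqref{char} implies $\phi_1(y_l)=\phi_1(y_0)\ne0$, so $u(\cdot,y_l)$ oscillates regularly.
\end{proof}

\section{Discussion}\label{s:disc}
It is argued in \cite{TPC} that saturation of the neural response should not destroy the MacKay effect. Under \eqref{MH}, the results above confirm this for regular response functions in the whole range $\mu<\mu_c$. Contrast changes the gain $m$, and with it the possible decay rates and frequencies in \eqref{char}. It cannot produce a real exponent or a super-exponentially decaying response.

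Some questions remain. We do not treat backgrounds that reach a flat part of $f$, since the lower bound in \eqref{m} is then lost. For nonlinear $f$, closed rings are proved only for large $\lambda$, and we do not know whether $\Sigma$ can always be taken empty. Finally, Theorem \ref{thm:main} does not say which solutions of \eqref{char} a given input selects. For the particular linear parameters of \cite{TPC}, Proposition 5.12 there locates the zeroes more explicitly.

\appendix
\section{Complementary results}

\subsection{Laplace inversion and zeroes}

\begin{lemma}\label{lem:inv}
Let $s<\rho<s'$, and let $h$ be a function with values in a complex Banach space, meromorphic near the strip $s\le\Re z\le s'$. Suppose that $\|h(z)\|\le Ce^{-\alpha(\Im z)^2}$ in this strip for large $|\Im z|$, and that all its poles in the strip lie on $\Re z=\rho$. Then
\[
w(t)=\frac1{2\pi i}\int_{\Re z=s}e^{-zt}h(z)\,dz
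\]
is entire. If there is no pole, then $w(t)=O(e^{-s't})$ for real $t$. Otherwise, let $n+1$ be the highest order of a pole. As $\Re t\to+\infty$ with $\Im t$ bounded,
\begin{equation}\label{wexp}
w(t)=t^ne^{-\rho t}\Big(\sum_\tau c_\tau e^{-i\tau t}+O(|t|^{-1})\Big).
\end{equation}
The sum runs over the poles $z_\tau=\rho+i\tau$ of order $n+1$, and $c_\tau=\frac{(-1)^{n+1}}{n!}\lim_{z\to z_\tau}(z-z_\tau)^{n+1}h(z)$.
\end{lemma}

\begin{proof}
The Gaussian bound makes the integral converge locally uniformly in $t\in\C$. It also allows us to move the contour to $\Re z=s'$, where the integral is $O(e^{-s'\Re t})$ for bounded $\Im t$. In doing so we subtract the residues of $e^{-zt}h(z)$. At a pole $z_\tau$ of order $r+1$, this residue is $e^{-z_\tau t}$ times a polynomial in $t$. The leading term of the polynomial is $(-t)^r/r!$ times the leading Laurent coefficient of $h$.
\end{proof}

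\begin{lemma}\label{lem:osc}
Let $0<\tau_1<\dots<\tau_N$, let $d_j\in\C$ with $M=\max_j|d_j|>0$, and put
\[
p(t)=\frac12\sum_{j=1}^N\big(d_je^{-i\tau_jt}+\overline{d_j}\,e^{i\tau_jt}\big).
\]
\begin{enumerate}
\item There is $L$ such that every real interval of length $L$ contains a point where $p>M/4$ and a point where $p<-M/4$.
\item Let $w$ be entire, real on $\R$, and satisfy \eqref{wexp} with the sum equal to $p(t)$. Then $w$ oscillates regularly.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\R$, the non-negative function $\sup p-p$ has mean value $\sup p$. The mean of its product with $e^{i\tau_jt}$ is $-d_j/2$. Hence $\sup p\ge M/2$, and likewise $\inf p\le-M/2$. Since a trigonometric polynomial is almost periodic, item (1) follows.

For item (2), put $w_0(t)=t^{-n}e^{\rho t}w(t)$. There is $t_0$ such that every interval $(t,t+L)$ with $t\ge t_0$ contains points $t_\pm$ with $\pm w_0(t_\pm)\ge M/8$. For $t_0$ large, $w_0$ is holomorphic and uniformly bounded on the discs of radius $2L$ centred at $t_+$. Jensen's formula then bounds the number of zeroes in $(t,t+L)$ independently of $t$. Finally, $w$ has finitely many zeroes in $[0,t_0]$, so it suffices to replace $L$ by $L+t_0$.
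\end{proof}

\subsection{Characteristic functions on the edges}

\begin{lemma}\label{lem:generic}
Under the assumptions of Theorem \ref{thm:edges}, put $m_\gamma=f'(\Psi(\gamma P_F))$. Let $\Sigma$ be the set of $\gamma\in\R$ for which there exist $\zeta\in\C$ and $\phi\in\cH_e\setminus\{0\}$ with
\[
\phi=\cW(\zeta)(m_\gamma\phi),\qquad\phi(y_0)=0 .
\]
Then $\Sigma$ is at most countable.
\end{lemma}

\begin{proof}
The state $\Psi(\gamma P_F)$ solves $a-\cW(0)f(a)=\gamma P_F$ in $C(\T;\R)$, and this equation is real-analytic. Its differential $\Id-\cW(0)m_\gamma$ is a compact perturbation of the identity. It is injective by Lemma \ref{lem:grid}, and hence invertible. By the analytic implicit function theorem and uniqueness, $\gamma\mapsto m_\gamma\in C(\T)$ is real-analytic.

Put $\nu=4\pi\lambda$. The functions $\varphi_j=\cos(j\nu x_2)$, $j\ge0$, form an orthogonal basis of $\cH_e$, and $\varphi_j(y_0)=(-1)^j$. Define trace class operators on $\cH_e$ by
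\[
K_0\phi=\cW(\zeta)(m_\gamma\phi),\qquad K_1\phi=K_0\phi+(K_0\phi)(y_0)\sum_{j\ge0}2^{-j}\varphi_j .
\]
Let $D_0(\gamma,\zeta)=\det(\Id-K_0)$ and $D_1(\gamma,\zeta)=\det(\Id-K_1)$. These functions extend holomorphically to a neighbourhood of $\R\times\C$. If $\gamma\in\Sigma$, they have a common zero $\zeta$.

Fix $\Gamma>0$. For $|\gamma|<\Gamma$, \eqref{m} holds with a single $m_0$, so the cells do not depend on $\gamma$. By Lemma \ref{lem:grid}, $D_0(\gamma,\cdot)$ has no zero on $\cG$. For a cell $Q$, let $\Delta_Q(\gamma)$ be the product of the values of $D_1(\gamma,\cdot)$ at the zeroes of $D_0(\gamma,\cdot)$ in $Q$, counted with multiplicity. The power sums of these values are
\[
\frac1{2\pi i}\oint_{\partial Q}D_1^{\,p}\,\frac{\partial_\zeta D_0}{D_0}\,d\zeta,\qquad p=0,1,2,\dots
\]
They are analytic in $\gamma$. The case $p=0$ shows that the number of zeroes is constant, and Newton's identities show that $\Delta_Q$ is analytic on $(-\Gamma,\Gamma)$. Every point of $\Sigma\cap(-\Gamma,\Gamma)$ is a zero of one of the countably many functions $\Delta_Q$. It is therefore enough to prove that $\Delta_Q(0)\ne0$.

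We first show that, for fixed $\vartheta\in\R$, the equation $f'(0)W(t+i\vartheta)=1$ has at most one real solution $t$. We have
\[
\Im W(t+i\vartheta)=\mu e^{\alpha t}\big(\sin\alpha\vartheta-\kappa e^{(\beta-\alpha)t}\sin\beta\vartheta\big),
\]
which vanishes at most once unless both sines are zero. Suppose that both are zero. If $\cos\beta\vartheta=1$, then $W(t+i\vartheta)\le W(t)\le q$, and there is no solution. If $\cos\beta\vartheta=-1$, then $W(t+i\vartheta)=\mu e^{\alpha t}(\kappa e^{(\beta-\alpha)t}\pm1)$, which is strictly increasing on the interval where it is positive. This proves the claim.

Now let $\gamma=0$, so that $m_\gamma=f'(0)$ and $K_0\varphi_j=f'(0)W(\zeta-\nu^2j^2)\varphi_j$. If $D_0(0,\zeta)=0$, the claim shows that $\ker(\Id-K_0)$ is spanned by a single $\varphi_j$. Suppose that $K_1\phi=\phi$. Comparing the coefficients of $\varphi_j$ gives $(K_0\phi)(y_0)=0$. Hence $\phi=K_0\phi$ is a multiple of $\varphi_j$ that vanishes at $y_0$, and so $\phi=0$. Thus $D_1(0,\zeta)\ne0$, and $\Delta_Q(0)\ne0$.
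\end{proof}

\end{document}
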